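# Trading Posterior Draws for Exact Folds in Bayesian Leave-One-Out Cross-Validation

Claude

*Autonomous unpublished manuscript*

## Abstract

For large data, Bayesian leave-one-out cross-validation (LOO) can be estimated by computing a surrogate from $S$ posterior draws for all $n$ observations and correcting it with $m$ exact folds. We ask how many folds one draw is worth. For models of effective dimension $d$, the difference estimator has worst-case mean squared error of order at least $nd/(mS)$, whichever surrogate is used. We show that the minimax error is instead $d/S+n^2(d/n)^{S+1}/(m+1)$, up to a constant in the first term and a factor $e^{O(S)}$ in the second. Until the Monte Carlo error $d/S$ is reached, each draw thus divides the required subsample by a factor of order $n/d$. The rate is attained by an explicit modification of the difference estimator that is unbiased for every $m\ge1$ and uses no additional likelihood evaluations.

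## 1 INTRODUCTION

Bayesian models are often ranked by how well they predict held-out data. With many observations, this score must itself be estimated, and the ranking is only as reliable as the estimate. We study how accurate the estimate can be for a given computational budget.

### 1.1 Leave-one-out cross-validation

The data $y_1,\dots,y_n$ are fixed throughout. We assume a positive, factorizing likelihood and proper leave-one-out posteriors. The target is
$$\mathrm{elpd}_{\rm loo}=\sum_{i=1}^n\pi_i,\qquad \pi_i=\log p(y_i|y_{-i}),$$
and two models are compared by the difference $\mathrm{elpd}_D$ of their totals. Write
$$\ell_i(\theta)=\log p(y_i|\theta),\qquad Z_i=\ell_i-\pi_i,\qquad r_i=e^{-Z_i}=\frac{p(\theta|y_{-i})}{p(\theta|y)}.$$
Under the full posterior, $\mathbb E r_i=1$. Let $K$ be the posterior covariance matrix of $(r_1,\dots,r_n)$.

### 1.2 Approximating LOO

Let $\theta_1,\dots,\theta_S$ be independent posterior draws and $\ell_{is}=\ell_i(\theta_s)$. Importance sampling estimates $\pi_i$ by $-\log(S^{-1}\sum_se^{-\ell_{is}})$. Pareto smoothing (Vehtari et al., 2017) and mixture proposals (Silva and Zanella, 2024) make the estimate more stable. To leading order, the unsmoothed total has variance $\mathbf 1^TK\mathbf 1/S$ and bias $\operatorname{tr}K/(2S)$. Vehtari and Bockting (2026) develop diagnostics for both components.

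The bias of a log-mean can be lowered to any fixed power of $1/S$ by the jackknife (Nowozin, 2018). It can be removed with a random, unbounded amount of simulation, by coupling (Rischard et al., 2018) or by randomly truncating a Taylor series (Blanchet et al., 2015; Chopin et al., 2024).

### 1.3 LOO for Large Data

Magnusson et al. (2019) subsample the folds with a Hansen–Hurwitz estimator. Magnusson et al. (2020) use surrogates $\tilde\pi_i$ and a simple random sample $\mathcal S$ of size $m$, drawn without replacement, in the difference estimator
$$\widehat{\mathrm{elpd}}_{\rm diff}=\sum_{i=1}^n\tilde\pi_i+\frac nm\sum_{j\in\mathcal S}(\pi_j-\tilde\pi_j).\tag{1}$$
They propose surrogates built from a small number of draws and observe that the cost of the surrogate trades off against $m$. For regular models of fixed dimension, they prove that the error is $o(n)$ even when $m=S=1$. Differences between competing models can be far smaller than $n$, so this does not determine the trade-off.

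### 1.4 Contributions and Limitations

We determine the trade-off by upper and lower bounds that hold for finite $n$, $S$ and $m$. For estimator (1), doubling $S$ is worth no more than doubling $m$ in the worst case. For the estimator proposed here, the required $m$ decreases geometrically in $S$.

Several ingredients are borrowed. Estimating Taylor coefficients of the logarithm by U-statistics, and shifting the expansion point to control variance, both appear in Chopin et al. (2024), where that point comes from a separate pilot run. Polynomial approximation and moment-matching priors are standard in functional estimation (Lepski et al., 1999; Cai and Low, 2011; Wu and Yang, 2016), and Tian et al. (2017) use moment methods for populations observed through few replicates. The new elements are an identity that lets the same draws choose the expansion point, its use to make a few exact folds remove all bias, and the optimal joint dependence on $S$ and $m$.

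We treat the subsampled folds as exact, and our error bounds require importance ratios of finite variance. The lower bounds do not cover methods that exploit analytic knowledge of both the posterior and the likelihood. We report no simulations.

## 2 LARGE DATA MODEL COMPARISON WITH FEW DRAWS

The correction in (1) multiplies the Monte Carlo noise of the sampled surrogates by $n/m$. That noise averages out in the first sum without help. We therefore want the subsample to correct only the systematic error.

### 2.1 The Flattened Difference Estimator

For $z\in\mathbb R^S$, let $\bar e_t(z)$ be the average of $\prod_{s\in I}z_s$ over all subsets $I$ of size $t$, with $\bar e_0=1$. Fix $\lambda\in(0,1]$, by default $\lambda=1$, and define
$$\Phi_i(x)=x+\sum_{t=1}^S\frac1t\Big[\bar e_t\big(1-\lambda e^{x-\ell_{i1}},\dots,1-\lambda e^{x-\ell_{iS}}\big)-(1-\lambda)^t\Big].$$
This random map has two properties:
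$$\mathbb E\,\Phi_i(\pi_i)=\pi_i,\qquad \Phi_i'(x)=\prod_{s=1}^S\big(1-\lambda e^{x-\ell_{is}}\big).\tag{2}$$
It preserves the true value on average, and it is almost flat near that value. We apply it to both the surrogates and the exact folds:
$$\widehat{\mathrm{elpd}}_{\rm flat}=\sum_{i=1}^n\Phi_i(\tilde\pi_i)+\frac nm\sum_{j\in\mathcal S}R_j,\qquad R_i=\Phi_i(\pi_i)-\Phi_i(\tilde\pi_i).\tag{3}$$
The subsample is independent of the draws. For $m=0$ the second sum is omitted.

**Proposition 1.** *Eq. (2) holds. Let the surrogates be arbitrary functions of the draws. If $m\ge1$ and the $R_i$ are integrable, then (3) is unbiased for $\mathrm{elpd}_{\rm loo}$. If $K$ is finite, its mean squared error (MSE) is at most*
$$V_{\rm MC}+\frac nm\sum_i\mathbb ER_i^2,\qquad V_{\rm MC}=\sum_{t=1}^S\frac{\Pr\{\mathrm{Bin}(S,\lambda)\ge t\}^2}{t^2\binom St}\sum_{i,j}K_{ij}^t.$$
*For every $m\ge0$, the MSE is at most $2V_{\rm MC}+\frac{2n}{m+1}\sum_i\mathbb ER_i^2$. If $\lambda\max_iK_{ii}\le1/2$, then*
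$$V_{\rm MC}\le\frac{\mathbf 1^TK\mathbf 1}{S}+\frac{4\|K\|_F^2}{S^2}.\tag{4}$$

All proofs are collected in the supplement. The leading term of (4) is the first-order variance of importance sampling LOO on all $n$ folds.

*Remark.* For $S=\lambda=1$ and $\tilde\pi_i=\ell_{i1}$, we get $-R_i=r_i-1-\log r_i$, a familiar estimator of Kullback–Leibler divergence (Schulman, 2020).

### 2.2 A Fast Surrogate

By (2), the surrogate only needs to land in the flat region of $\Phi_i$. A median achieves this under moment conditions.

**Proposition 2.** *Let $\tilde\pi_i$ be a median of $\ell_{i1},\dots,\ell_{iS}$.*

*(a) If $\|e^{|Z_i|}-1\|_8\le\delta\le1$ and $\lambda=1$, then $\|R_i\|_2\le(3\delta)^{S+1}$.*

*(b) If $\mathbb Er_i^2\le M$, $\mathbb Er_i^{-3}\le M$ and $\lambda=1/(32M^2)$, then $\|R_i\|_2\le C\rho^S$, where $C<\infty$ and $\rho<1$ depend only on $M$.*

Part (b) allows influential observations. Its constants are not optimized.

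### 2.3 Summary of Approach

1. For each model, evaluate the pointwise log-likelihood at $S$ draws.
2. Compute the medians $\tilde\pi_i$ and the values $\Phi_i(\tilde\pi_i)$.
3. Draw one subsample, shared by all models, and compute its exact folds.
4. Evaluate (3) for each model and take differences.

The resulting estimate of $\mathrm{elpd}_D$ is unbiased. Its root MSE is at most the sum of those for the two models.

### 2.4 Minimax Properties

Fix a constant $L\ge1$.

**Definition 1.** For $0<\delta\le1/2$, put $d=n\delta^2$. The class $\mathcal M(n,\delta)$ consists of all models and data sets for which

- (i) $\|e^{|Z_i|}-1\|_8\le\delta$ for every $i$;
- (ii) $\mathbf 1^TK\mathbf 1\le Ld$ and $\|K\|_F^2\le Ld$.

By (i), the effective number of parameters $p_{\rm eff}=\sum_i\operatorname{Var}\ell_i$ is at most $d$, so we call $d$ the effective dimension. Condition (ii) limits the dependence between folds. No asymptotic normality is assumed. The next proposition gives a sufficient condition.

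**Proposition 3.** *Suppose that, in some parametrization, the posterior satisfies the Poincaré inequality $\operatorname{Var}f\le\mathbb E|\nabla f|^2$. Suppose also that the $\ell_i$ are smooth and that, for some $\gamma\le1/40$ and all $\theta$,*
$$|\nabla\ell_i|\le\gamma,\qquad\sum_i\nabla\ell_i\nabla\ell_i^T\preceq LI,\qquad\operatorname{Var}\sum_i\ell_i\le Ln\gamma^2.$$
*Then the model belongs to $\mathcal M(n,20\gamma)$.*

In a regression model, $\gamma^2$ plays the role of the largest leverage.

A *procedure with budget $(S,m)$* may request at most $m$ values $\pi_j$, and may be adaptive and randomized. It has one of two further kinds of access.

- **Draws.** It knows the data and likelihood, but not the prior, and receives $S$ independent posterior draws.
- **Passes.** It knows the posterior, but the likelihood is a black box. It may evaluate $(\ell_1,\dots,\ell_n)$ at $S$ parameter values of its choice.

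The second kind covers point estimates, antithetic draws and quadrature nodes. Estimator (3) is available under both. For either kind, let $\mathcal R$ be the infimum over procedures of the worst-case MSE over $\mathcal M(n,\delta)$. Our main result is the following.

**Proposition 4.** *There is an absolute constant $c>0$ such that, for either kind of access, all $S\ge1$ and all $0\le m\le n/2$,*
$$c\left[\frac dS+\frac{n^2(c\delta)^{2S+2}}{m+1}\right]\ \le\ \mathcal R\ \le\ \frac{10Ld}{S}+\frac{2n^2(3\delta)^{2S+2}}{m+1}.\tag{5}$$
*Estimator (3), with medians and $\lambda=1$, satisfies the upper bound without knowing $\delta$ or $L$. For access by draws, the lower bound already holds among logistic regressions with strongly log-concave priors.*

A better surrogate in (1), or a better sampling design, cannot give this rate.

**Proposition 5.** *Under access by draws, consider any estimator*
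$$\sum_i\tilde\pi_i+\sum_iW_i(\pi_i-\tilde\pi_i),$$
*where $\tilde\pi$ and $W$ are generated from the draws and independent randomness. Suppose that $\mathbb E[W_i\mid\text{draws}]=1$ and that at most $m\le n/2$ weights are nonzero. Then the worst-case MSE over $\mathcal M(n,\delta)$ is at least $c\,nd/(mS)$.*

This includes the difference and Hansen–Hurwitz estimators, and the argument is that of Godambe and Joshi (1965). Estimator (3) escapes the bound because it is unbiased over the draws and the subsample jointly, rather than conditionally on the draws.

To interpret these bounds, take $\sqrt d$ as the target error. This is the order of the fluctuation of $\mathrm{elpd}_D$ between correctly specified nested regular models that differ by about $d$ parameters.

**Corollary 6.** *Let $n\to\infty$ with $m\le n/2$.*

*(a) For fixed $S$, we have $\mathcal R=O(d)$ if and only if*
$$m+1\gtrsim n\,(d/n)^S.$$
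*In particular, if $d\asymp n^\alpha$ with $0\le\alpha<1$, one exact fold suffices if and only if $S\ge1/(1-\alpha)$.*

*(b) For fixed $\delta$ and $m$, order $\log n$ draws are necessary and sufficient for $\mathcal R=O(n)$. Sufficiency persists if (i) is replaced by the moment conditions of Proposition 2(b).*

*In both cases, the estimators of Proposition 5 require $mS\gtrsim n$.*

### 2.5 Computational Cost

Estimator (3) uses the same $nS$ likelihood values as the importance sampling surrogate. The averages $\bar e_t$ follow from the recursion
$$\bar e_t^{(s)}=\frac{s-t}{s}\,\bar e_t^{(s-1)}+\frac ts\,z_s\,\bar e_{t-1}^{(s-1)},$$
at a total cost of $O(nS^2)$ arithmetic operations.

The draws may be replaced by $S$ independent stationary MCMC chains of equal length, with $e^{-\ell_{is}}$ replaced by the average of $1/p(y_i|\theta)$ over chain $s$. Averaging preserves $\mathbb Er_i=1$. By Jensen's inequality, it preserves the moment conditions and decreases $K$ in the semidefinite order. Unbiasedness, Proposition 2 and the upper bound in (5) therefore continue to hold.

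## 3 EXAMPLES

If $\ell_i$ ranges over an interval of length $w$, then both $\pi_i$ and the median lie in that interval. With $\lambda=1$, Eq. (2) then gives $|R_i|\le w(e^w-1)^S$.

Take $n=10^6$ and $m=100$. Let the $\ell_i$ be independent under the posterior, each taking two equally likely values that differ by $w=0.2$. Then $r_i=1\pm a$ with $a=\tanh(0.1)$. The importance sampling surrogate has error $\log(1+a\bar\sigma)$, where $\bar\sigma$ is a mean of $S$ random signs. Its variance is at least $a^2/\{(1+a)^2S\}$. Together with Proposition 1, this gives the following rigorous bounds on the root MSE.

| $S$ | Difference estimator (1) | Flattened estimator (3) |
|---|---|---|
| 2 | $\ge6300$ | $\le990$ |
| 4 | $\ge4500$ | $\le70$ |
| 6 | $\ge3600$ | $\le41$ |
| 100 | $\ge900$ | $\le10$ |

Here (1) needs more than 48,000 draws to match what (3) achieves with six.

As an informal check, the delta method gives (1) a subsampling variance near $n\operatorname{tr}K/(mS)$. For radon models 2 and 4 with $m=S=100$, Magnusson et al. (2020, Table 4) report standard errors of 20 and 22. These correspond to $\operatorname{tr}K\approx330$ and $400$, which is plausible for about 400 counties. The approximation does not explain the value 0.04 in their Table 5 at $n=10^6$ and $S=10$, where it gives about 30 even for $\operatorname{tr}K=1$.

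## 4 CONCLUSIONS

Posterior draws replace exact folds at a geometric rate, with ratio of order $n/d$ per draw. Passing both terms of the difference estimator through the map $\Phi_i$ attains this rate, and no procedure with the same access has a better worst-case order. The best constant in the base of the exponential, and the trade-off for importance ratios of infinite variance, remain open.

## SUPPLEMENTARY MATERIAL

### Proof of Proposition 1

Put $z_s(x)=1-\lambda e^{x-\ell_{is}}$. Since $z_s'=z_s-1$, we have $\frac{d}{dx}\bar e_t(z)=t(\bar e_t-\bar e_{t-1})$. The derivative of $\Phi_i$ therefore telescopes to $\bar e_S(z)=\prod_sz_s$. At $x=\pi_i$, the $z_s$ are independent with mean $1-\lambda$, so $\mathbb E\bar e_t(z)=(1-\lambda)^t$. This proves (2).

Let $T=\sum_i\Phi_i(\pi_i)$, so that $\mathbb ET=\mathrm{elpd}_{\rm loo}$. For $m\ge1$, conditionally on the draws, (3) has mean $T$ and variance
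$$\frac{n(n-m)}{m(n-1)}\sum_i(R_i-\bar R)^2\le\frac nm\sum_iR_i^2.$$
For $m=0$ it equals $T-\sum_iR_i$, and $(\sum_iR_i)^2\le n\sum_iR_i^2$. Unbiasedness follows, and so do both MSE bounds once we show that $\operatorname{Var}T=V_{\rm MC}$.

Put $u_{is}=1-r_i(\theta_s)$. At $x=\pi_i$ we have $z_s=1-\lambda+\lambda u_{is}$, and hence
$$\bar e_l(z)=\sum_{t=0}^l\binom lt(1-\lambda)^{l-t}\lambda^t\bar e_t(u_i).$$
Using $\binom lt/l=\binom{l-1}{t-1}/t$, we obtain
$$\Phi_i(\pi_i)-\pi_i=\sum_{t=1}^S\frac{B_t}{t}\,\bar e_t(u_i),\qquad B_t=\sum_{l=t}^S\binom{l-1}{t-1}\lambda^t(1-\lambda)^{l-t}.$$
Here $B_t$ is the probability that the $t$th success occurs within $S$ trials, which is $\Pr\{\mathrm{Bin}(S,\lambda)\ge t\}$. Products over different sets of draws are orthogonal, so
$$\mathbb E[\bar e_t(u_i)\bar e_l(u_j)]=1\{t=l\}\,K_{ij}^t\Big/\binom St.$$
This gives $\operatorname{Var}T=V_{\rm MC}$.

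The term $t=1$ is at most $\mathbf 1^TK\mathbf 1/S$. For $t\ge2$, a union bound gives
$$B_t^2\le\Pr\{\mathrm{Bin}(S-2,\lambda)\ge t-2\}\le\binom{S-2}{t-2}\lambda^{t-2}.$$
Also $\sum_{i,j}|K_{ij}|^t\le(\max_iK_{ii})^{t-2}\|K\|_F^2$. The $t$th term is thus at most $2^{2-t}\|K\|_F^2/\{S(S-1)\}$, and summing proves (4). ∎

### Proof of Proposition 2

Drop the index $i$. Say that $Z$ is *beyond* $h$ if $Z\ge h>0$ or $Z\le h<0$. Define
$$g_h(Z)=1-\lambda e^{h-Z},\qquad a(h)=\mathbb E[g_h^2;\,Z\text{ beyond }h],\qquad b(h)=\mathbb Eg_h^2.$$
Let $N_h$ be the number of draws beyond $h$. If $h$ lies strictly between $0$ and $\tilde\pi-\pi$, then $N_h\ge S/2$. By (2),
$$|R|\le\int_{\mathbb R}1\{N_h\ge S/2\}\prod_s|g_h(Z_s)|\,dh.$$
The second moment of the integrand is at most $b^S$. For $z\ge1$ the indicator is at most $z^{2N_h-S}$, so that moment is also at most $(za+b/z)^S$. Choose $z=\sqrt{b/a}$, or let $z\to\infty$ if $a=0$. Minkowski's inequality then gives
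$$\|R\|_2\le\int_{\mathbb R}\min\{b(h),\,2\sqrt{a(h)b(h)}\}^{S/2}\,dh.\tag{6}$$

**(a)** Put $\Lambda=e^{|Z|}-1$ and $u=e^{|h|}-1\ge|h|$. If $Z$ is beyond $h$, then $\Lambda\ge u$ and $|g_h|\le\Lambda$. Hence $a\le\delta^2\min(1,\delta/u)^6$. Since $|r-1|\le\Lambda$,
$$b=(1-e^h)^2+e^{2h}\operatorname{Var}r\le u^2+(1+u)^2\delta^2\le5\max(u,\delta)^2.$$
Therefore $4ab\le20\delta^4\min(1,\delta/|h|)^4$. For $S\ge2$, (6) yields
$$\|R\|_2\le(20^{1/4}\delta)^S\int_{\mathbb R}\min(1,\delta/|h|)^2dh=4\delta(20^{1/4}\delta)^S\le(3\delta)^{S+1}.$$
For $S=1$, we have $|R|=e^{-Z}-1+Z\le\Lambda^2/2$, which suffices.

**(b)** Put $H=\log(32M)$, so that $\lambda e^HM=1$. For $h\le H$,
$$b\le1-2\lambda e^h+\lambda^2e^{2h}M\le1-\lambda e^h.$$
In particular, $b\le\rho^2:=1-\lambda e^{-H}$ on $[-H,H]$.

If $h<0$ and $Z$ is beyond $h$, then $|g_h|\le e^hr$. Thus $a\le Me^{2h}$ and $b\le1$ for $h<0$. If $h>0$ and $Z$ is beyond $h$, then $|g_h|\le1$. Thus $a\le Me^{-3h}$ and $b\le2e^{2h}$ for $h>0$. In both cases,
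$$2\sqrt{ab}\le\sqrt{8M}\,e^{-|h|/2}=\tfrac12e^{-(|h|-H)/2}.$$
Since $\rho^2\ge1/2$, (6) gives $\|R\|_2\le2H\rho^S+8\cdot2^{-S/2}\le(2H+8)\rho^S$. ∎

### Proof of Proposition 3

Under the stated Poincaré inequality, every centred 1-Lipschitz function $f$ satisfies $\mathbb Ee^f\le3$ (Bobkov and Ledoux, 1997). Let $\xi=\ell_i-\mathbb E\ell_i$. By Jensen's inequality,
$$Z_i-\xi=\log\mathbb Ee^{-\xi}\in[0,\gamma\log3],$$
so $\mathbb Ee^{|Z_i|/\gamma}\le18$. By convexity, $e^{|Z_i|}-1\le8\gamma e^{|Z_i|/(8\gamma)}$. Its $L^8$ norm is therefore at most $8\cdot18^{1/8}\gamma\le12\gamma$. This proves (i), and also gives $\operatorname{tr}K\le144n\gamma^2$ and $\mathbb Er_i^2\le2$.

The matrix condition says that $|\sum_iv_i\nabla\ell_i|^2\le L|v|^2$ for every $v$. Since $\nabla\sum_i(r_i+\ell_i)=\sum_i(1-r_i)\nabla\ell_i$, the Poincaré inequality gives $\operatorname{Var}\sum_i(r_i+\ell_i)\le L\operatorname{tr}K$. By the triangle inequality, $\mathbf 1^TK\mathbf 1\le Ln(13\gamma)^2$.

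Similarly, $v^TKv\le L\sum_iv_i^2\mathbb Er_i^2\le2L|v|^2$. Hence $\|K\|_F^2\le2L\operatorname{tr}K\le Ln(20\gamma)^2$. ∎

### Proof of Propositions 4 and 5

The upper bound in (5) follows from Propositions 1 and 2(a), since $K_{ii}\le\delta^2\le1/2$. We prove the lower bounds by bounding Bayes risks over a family of models. Put $\gamma=c_0\delta$, where $c_0\le1/20$ is a sufficiently small absolute constant.

**Step 1: the models.** There are $J$ blocks of observations, and block $j$ has a scalar parameter $\vartheta_j$. An observation in block $j$ with covariate $x$ has response 1 and likelihood $(1+e^{-x\vartheta_j})^{-1}$. Observations outside the blocks have covariate zero. We use two designs.

- **Design I** has $J=n$ blocks, each consisting of one observation with $x=\gamma$.
- **Design II** has $J=\lfloor n/(3k)\rfloor$ blocks, where $k=\lfloor1/(2\gamma^2)\rfloor$. Each block has $k$ observations with $x=\gamma$ and $2k$ with $x=-\gamma/2$. Here $J\le n\gamma^2\le d$.

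Sums over $x$ run over one block. In both designs, $\sum x^2\le3/4$. For $q\in[-1,1]$, let
$$\mu_q=\tfrac{1+q}2N(\tfrac12,\tfrac12)+\tfrac{1-q}2N(-\tfrac12,\tfrac12).$$
Its density is proportional to $e^{-\vartheta^2}\{(1+q)e^\vartheta+(1-q)e^{-\vartheta}\}$, whose negative logarithm has second derivative at least 1.

Take the prior proportional to $\prod_j\mu_{q_j}$ divided by the likelihood. The log-likelihood of a block has second derivative in $[-3/16,0]$, so this prior is proper and strongly log-concave. The posterior is $\prod_j\mu_{q_j}$. It satisfies the Poincaré inequality with constant 1, because the Hessian of its negative log density is at least $I$ (Brascamp and Lieb, 1976).

The gradient conditions of Proposition 3 hold with $L=1$. In Design I, $\operatorname{Var}\sum_i\ell_i\le n\gamma^2$ by the Poincaré inequality. In Design II, $\sum x=0$, so the derivative of a block's log-likelihood is at most $3|\vartheta_j|/16$ in absolute value. Since $\mathbb E\vartheta_j^2=3/4$, the variance is at most $J\le n\gamma^2$. All these models therefore belong to $\mathcal M(n,\delta)$.

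Integrating $1+e^{-x\vartheta}$ against $\mu_q$ shows that $\mathrm{elpd}_{\rm loo}$ equals a constant plus $\sum_jf(q_j)$, where
$$f(q)=-\sum_x\log\{1-\beta(x)q\},\qquad\beta(x)=\frac{\sinh(x/2)}{\cosh(x/2)+e^{-x^2/4}}=\frac x4+O(x^3).$$
We have $f'(q)=\sum\beta+q\sum\beta^2/(1-\beta q)$. In both designs, $\sum\beta=O(\gamma)$ and $\sum\beta^2\le3/16$. Hence $|f'|\le1$ for small $c_0$.

We now give the procedure extra information. For every block it receives the mixture labels $\sigma_{j1},\dots,\sigma_{jS}$, which are independent signs with mean $q_j$. From these it can generate the draws by adding Gaussian noise. A request for a fold in block $j$ reveals $q_j$. Call this the *label experiment*. Lower bounds for it apply to access by draws.

**Step 2: the term $d/S$.** In Design I, let the $q_j$ be independent and uniform on $\{-\eta,\eta\}$, with $\eta=1/(2\sqrt S)$. Call $j$ *good* if $|\sum_s\sigma_{js}|\le3\sqrt S$. This sum has second moment at most $5S/4$, so the number $G$ of good indices satisfies $\mathbb EG\ge3n/4$.

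For a good index, the conditional log-odds of the two values of $q_j$ are at most $3\sqrt S\log\frac{1+\eta}{1-\eta}\le4$ in absolute value. The two values of $\pi_j$ differ by at least $2\beta(\gamma)\eta$. Thus the conditional variance of $\pi_j$ is at least $v=c'\delta^2/S$, for an absolute constant $c'>0$.

Given the labels and all answers, the unrequested $q_j$ remain independent and keep their conditional laws given the labels. The Bayes risk is therefore at least
$$v(\mathbb EG-m)\ge c'd/(4S).\tag{7}$$

**Step 3: Proposition 5.** Use the same distribution of the $q_j$. The error of the estimator is $\sum_i(W_i-1)(\pi_i-\tilde\pi_i)$. Conditioning on the labels, the draws, $W$ and $\tilde\pi$ shows that the Bayes risk is at least $v\,\mathbb E\sum_{i\text{ good}}(W_i-1)^2$.

Let $z_i$ be the probability that $W_i\ne0$ given the labels and draws. Then $\sum_iz_i\le m$. By Cauchy–Schwarz, the conditional mean of $(W_i-1)^2$ is at least $1/z_i-1$, and $\sum_{i\text{ good}}1/z_i\ge G^2/m$. The risk is thus at least
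$$v\,\mathbb E\Big[\frac{G^2}m-G\Big]\ge v\,\mathbb EG\,\frac{\mathbb EG-m}{m}\ge\frac{3vn^2}{16m}=\frac{3c'}{16}\,\frac{nd}{mS}.$$

**Step 4: the exponential term.** Put $c_1=c_0/126$ and
$$\Delta_0=\frac{n(c_1\delta)^{S+1}}{\sqrt{m+1}}.$$
If $\Delta_0^2<32d$, then (7) already bounds the risk below by a constant times $\Delta_0^2/S$.

Suppose instead that $\Delta_0^2\ge32d$. Since $\Delta_0\le c_1^2d$, this forces $n\gamma^2\ge32$. Design II then has $J\ge1$ and $Jk\ge n/6$.

Write $q_j=\cos\varphi_j$. Under $P_\pm$, let the angles be independent, with density
$$1\pm\varepsilon\cos((S+1)\varphi),\qquad\varepsilon=\frac1{8\sqrt{m+1}},$$
relative to the uniform law on the circle. Write $P_0$ for the case $\varepsilon=0$.

The probability of any label sequence in a block is a polynomial of degree at most $S$ in $\cos\varphi$. It is therefore orthogonal to $\cos((S+1)\varphi)$, and the labels have the same law under $P_+$, $P_-$ and $P_0$. Given the labels, the angles are independent, with densities $1\pm\varepsilon\cos((S+1)\varphi)$ relative to their conditional laws under $P_0$.

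Revealing one angle thus contributes Kullback–Leibler divergence at most the $\chi^2$ divergence, which is at most $4\varepsilon^2/(1-\varepsilon)\le8\varepsilon^2$. By the chain rule, $m$ adaptive requests give divergence at most $1/8$. By Pinsker's inequality, the laws of the output under $P_+$ and $P_-$ are within total variation distance $1/4$.

We next compare the targets. Put $\zeta=\beta/(1+\sqrt{1-\beta^2})$, so that $\zeta(x)=x/8+O(x^3)$ and $1-\beta\cos\varphi=|1-\zeta e^{\mathrm i\varphi}|^2/(1+\zeta^2)$. Then
$$f(\cos\varphi)=\text{const}+2\sum_{t\ge1}\frac{\cos(t\varphi)}t\sum_x\zeta(x)^t.$$
For small $c_0$, we have $\zeta(\gamma)\ge\gamma/9$ and $|\zeta(-\gamma/2)|\le0.6\,\zeta(\gamma)$. Consequently, $\sum_x\zeta(x)^t\ge\frac k2(\gamma/9)^t$ for all $t\ge2$. For even $t$ this holds because all terms are positive, and for odd $t$ because $2(0.6)^3<1/2$.

The means of $\mathrm{elpd}_{\rm loo}$ under $P_\pm$ are therefore $\tau\pm\Delta$, where $\tau$ is the mean under $P_0$ and
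$$\Delta=\frac{J\varepsilon}{S+1}\sum_x\zeta(x)^{S+1}\ge\frac{n(\gamma/9)^{S+1}}{96(S+1)\sqrt{m+1}}\ge\Delta_0.$$
The last step uses $96(S+1)\le14^{S+1}$. Because $|f'|\le1$, the variance of the target under either law is at most $J\le d$. By Chebyshev's inequality, the target is within $\Delta_0/2$ of its mean with probability at least $7/8$.

The total variation bound gives
$$P_+(\text{output}\le\tau)+P_-(\text{output}>\tau)\ge3/4.$$
Under one of the two laws, the error is hence at least $\Delta_0/2$ with probability at least $3/8-1/8=1/4$. The Bayes risk under that law is at least $\Delta_0^2/16$.

In both cases, the risk is at least a constant times $\Delta_0^2/S$, and
$$\frac{\Delta_0^2}S\ge\frac{n^2(c_1\delta/2)^{2S+2}}{m+1}.$$
Together with (7), this proves the lower bound in (5) for access by draws.

**Step 5: access by passes.** Replace the parameter of block $j$ by $(\xi_j,\omega_j)$. Give it the known posterior $N(0,\frac12)\times\mathrm{Unif}\{1,\dots,N\}$, independently over blocks. In the likelihood, set $\vartheta_j=\xi_j+T_j(\omega_j)/2$, where $T_j$ is a hidden table of $N$ independent signs with mean $q_j$. The prior is again proportional to the posterior divided by the likelihood.

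Given the tables, the posterior law of $(\ell_1,\dots,\ell_n)$ is that of Step 1, with each $q_j$ replaced by the mean of $T_j$. The model therefore belongs to $\mathcal M(n,\delta)$. Since $|f'|\le1$, its target differs from the earlier one by at most $J/\sqrt N$ in $L^2$.

Any procedure with $S$ passes can be simulated in the label experiment. Each newly inspected table entry is answered with the next unused label. When a fold in block $j$ is requested, we obtain $q_j$, complete that table with fresh signs, and compute the answer. The procedure's root Bayes risk is hence at least the earlier root lower bound minus $J/\sqrt N$. Letting $N\to\infty$ finishes the proof. ∎

### Proof of Corollary 6

For fixed $S$, (5) gives $\mathcal R/d\asymp1+n\delta^{2S}/(m+1)$, which proves (a).

For fixed $\delta$ and $m$, the lower bound in (5) shows that $\mathcal R=O(n)$ requires $n(c\delta)^{2S}=O(1)$, and hence $S\gtrsim\log n$. Conversely, (i) implies the conditions of Proposition 2(b) with $M=4$. Under those conditions for any fixed $M$, together with (ii), Propositions 1 and 2(b) bound the MSE by $O(n/S+n^2\rho^{2S})$. This is $O(n/\log n)$ for $S=\lceil\log n/\log(1/\rho)\rceil$, which proves (b).

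The last assertion follows from Proposition 5. ∎
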